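# Sharp All-Time Error Bounds for the Continuous Limit of Nonsmooth ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonsmooth variants of the alternating direction method of multipliers (ADMM) are often modeled by a differential inclusion, obtained by letting the penalty parameter $\rho$ tend to infinity. We determine when this model is valid and how accurate it is. For linearized ADMM, we find the exact range of parameters in which the limit holds for all closed convex objectives, with no rank condition or constraint qualification. In the interior of this range, and with one Lipschitz term, the worst-case distance between the iterates and the trajectory on $[0,T]$ has order $\rho^{-2/3}\min\{1+\log T,\rho\}^{1/6}$. In particular, the iterates follow the trajectory for all time within $O(\rho^{-1/2})$, without smoothness, strong convexity or uniqueness of the minimizer. A four-dimensional construction gives a matching lower bound at every horizon, already for classical ADMM.

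## 1 Introduction

Continuous-time models have become a standard way to study first-order methods, notably since the work of Su et al. (2016) on Nesterov's method. França et al. (2018) introduced such a model for ADMM applied to

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f(x)+g(Ax),\qquad A\in\mathbb R^{m\times d}, \tag{1.1}$$

with smooth $f$ and $g$. Yuan et al. (2019) and França et al. (2019) extended it to nonsmooth convex functions. The main theorem of Yuan et al. (2019) concerns linearized ADMM with relaxation $\alpha\in(0,2)$ and proximal parameter $\tau$. It asserts that if $\rho\to\infty$ and $\tau/\rho\to c>0$, then on the time scale $t=k/\rho$ the iterates tend to the solution of

$$0\in\partial F(X(t))+M\dot X(t),\qquad M=cI+\frac{1-\alpha}{\alpha}A^\top A,\qquad X(0)=x_0. \tag{1.2}$$

These derivations pass to the limit formally in the optimality conditions and give no error bound. Rigorous results are available for related schemes. Lions & Mercier (1979) proved convergence of Douglas–Rachford splitting to the evolution equation of a maximal monotone sum. Kato & Masuda (1978) proved a Trotter formula for convex functions without a constraint qualification. Convergence orders for Douglas–Rachford splitting are known for linear problems (Hansen & Henningsson, 2016) and smooth problems (França et al., 2021). These results concern bounded time intervals, whereas optimization is concerned with $t\to\infty$. An error bound uniform in time is known for the implicit Euler method (Rulla, 1996; Nochetto et al., 2000), but that method requires the proximal map of the whole of $F$.

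### 1.1 Our Contributions

We strengthen the theorem of Yuan et al. (2019) in three ways.

1. We prove the limit for all closed convex $f,g$ when $\tau/\rho\ge\frac{2+\alpha}{4}\|A\|^2$, and show that it fails for every $c$ below this value. The convergence is uniform on $[0,\infty)$ whenever a KKT point exists.
2. We bound the error on $[0,T]$ by a multiple of $\rho^{-2/3}\min\{1+\log T,\rho\}^{1/6}$, for all $1\le T\le\infty$.
3. We show that this bound is sharp in $\rho$ and $T$ simultaneously.

The constant $\frac{2+\alpha}4$ is not new. It is the threshold for convergence at fixed $\rho$ of closely related linearized schemes (He et al., 2020; Jiang et al., 2017), and our energy function and unstable example follow that literature. We measure the defect of a curve by a split form of the discrete Brezis–Ekeland functional (Stefanelli, 2009), and we use the finite length of self-contracted curves (Manselli & Pucci, 1991; Daniilidis et al., 2015). The new ingredients are a doubly stochastic averaging of the trajectory, which makes its multipliers vary slowly, and the lower-bound construction.

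### 1.2 Notations

We write $h=1/\rho$, $\Delta a_k=a_{k+1}-a_k$ and $\operatorname{Var}(a)=\sum_k\|\Delta a_k\|$. Norms are Euclidean or spectral unless marked otherwise. For a symmetric matrix $P$, possibly indefinite, $\langle x,y\rangle_P=x^\top Py$ and $\|x\|_P^2=x^\top Px$. The conjugate of $f$ is $f^*$. The constant $C$ may change from line to line and never depends on $\rho$ or $T$.

## 2 Continuous Limit of Linearized ADMM

With the splitting $z=Ax$ and the scaled multiplier $u$, linearized ADMM is

$$x_{k+1}=\operatorname{prox}_{f/\tau}\Big(x_k-\frac\rho\tau A^\top(Ax_k-z_k+u_k)\Big), \tag{2.1a}$$

$$z_{k+1}=\operatorname{prox}_{g/\rho}\big(\alpha Ax_{k+1}+(1-\alpha)z_k+u_k\big), \tag{2.1b}$$

$$u_{k+1}=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}. \tag{2.1c}$$

**Assumption 1.** *The functions $f,g,F$ are proper, closed and convex, and $\alpha\in(0,2)$. The initial point $x_0$ lies in the closure of $\operatorname{dom}F$, and $z_0=Ax_0$, $u_0=0$.*

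A *KKT point* is a pair $(x^*,y^*)$ with $-A^\top y^*\in\partial f(x^*)$ and $y^*\in\partial g(Ax^*)$. We set

$$c_*=\frac{2+\alpha}{4}\|A\|^2,\qquad \operatorname{err}_\rho(T)=\sup_{0\le k\le\rho T}\|x_k-X(k/\rho)\|.$$

For positive $c\ge c_*$, the matrix $M$ is positive definite and (1.2) has a unique solution (Appendix A).

### 2.1 Main Results

We first identify the range in which the continuous limit is valid.

**Theorem 1 (Exact Range).** *Let Assumption 1 hold, and let $\rho\to\infty$ with $\tau/\rho\to c\in(0,\infty)$.*

*(i) If $\tau/\rho\ge c_*$, then $\operatorname{err}_\rho(T)\to0$ for every $T<\infty$.*

*(ii) If, in addition, a KKT point exists, then $\operatorname{err}_\rho(\infty)\to0$.*

*(iii) For every $A$ and every $c<c_*$, there is a problem for which $X\equiv0$ solves (1.2) but $\|x_{\lfloor\rho t\rfloor}\|\to\infty$ for all $t>0$.*

Thus the condition $c>0$ in Yuan et al. (2019) is insufficient, even if $M$ is positive definite. For the error bound we use the following class, in which $f$ may still encode constraints.

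**Assumption 2.** *The function $g$ is $L$-Lipschitz, $f$ has a subgradient of norm at most $L$ at $x_0$, and $F$ has a minimizer within distance $R$ of $x_0$.*

Define

$$\Phi(\rho,T)=\rho^{-2/3}\min\{1+\log T,\ \rho\}^{1/6}.$$

**Theorem 2 (Upper Bound).** *Let Assumptions 1 and 2 hold, and let $\tau=c\rho$ with $c>c_*$. There is $C=C(\alpha,c,\|A\|,d)$ such that, for all $\rho\ge L/R$ and $R/L\le T\le\infty$,*

$$\operatorname{err}_\rho(T)\le CR\,\Phi\Big(\frac{\rho R}{L},\frac{LT}{R}\Big).$$

*In particular,*

$$\sup_{k\ge0}\|x_k-X(k/\rho)\|\le C\sqrt{LR/\rho}.$$

**Theorem 3 (Lower Bound).** *Let $d=m\ge4$, $A=I$, $\alpha\in(0,2)$, and $\tau=c\rho$ with $c>c_*$. There is $C=C(\alpha,c)$ with the following property. For all $\rho\ge C$ and $1\le T<\infty$, there are $1$-Lipschitz convex functions $f,g$, satisfying Assumptions 1 and 2 with $x_0=0$ and $L=R=1$, such that*

$$\|x_k-X(t)\|\ge\Phi(\rho,T)/C\qquad\text{for all }k\ge\lfloor\rho T\rfloor\text{ and all }t\ge0.$$

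**Remark 1.** The error in Theorem 3 is permanent, and no change of time removes it. When $F$ has many minimizers, (1.2) selects one of them, $X(\infty)$. Theorem 2 places every cluster point of ADMM within $O(\rho^{-1/2})$ of it. Theorem 3 with $T=e^\rho$ shows that this order is optimal.

The upper bound persists when both functions encode constraints, under the usual qualification.

**Theorem 4 (Constrained Problems).** *Let Assumption 1 hold, and let $\tau=c\rho$ with $c>c_*$. Suppose that $0\in\operatorname{int}(\operatorname{dom}g-A\operatorname{dom}f)$, that $\partial F(x_0)\ne\emptyset$, and that $F$ has a minimizer. Then $\operatorname{err}_\rho(T)\le C\Phi(\rho,T)$ for all $\rho\ge C$ and $1\le T\le\infty$, where $C$ may depend on the problem.*

## 3 Continuous Limit of Generalized and Gradient-Based ADMM

Generalized ADMM (Eckstein & Bertsekas, 1992) replaces (2.1a) by

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f(x)+\frac\rho2\|Ax-z_k+u_k\|^2\Big\}. \tag{3.1}$$

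Classical ADMM is the case $\alpha=1$. Gradient-based ADMM instead uses

$$x_{k+1}=x_k-\frac1\tau\big(\nabla f(x_k)+\rho A^\top(Ax_k-z_k+u_k)\big). \tag{3.2}$$

**Theorem 5.** *(i) Let $A$ have full column rank. Then Theorems 1(i)–(ii), 2, 3 and 4 hold for generalized ADMM, with $M=A^\top A/\alpha$, with the conditions on $\tau$ omitted, and with constants depending on $A$.*

*(ii) Let $\nabla f$ be Lipschitz, and let $\tau=c\rho$ with $c>c_*$. Then Theorems 1(i)–(ii) and 4 hold for gradient-based ADMM.*

## 4 Conclusions

We have determined when the differential inclusion (1.2) describes linearized ADMM, together with the worst-case order of its error on every time horizon. The order is $\rho^{-2/3}$ on bounded intervals, and it deteriorates to $\rho^{-1/2}$ only over exponentially long times. Sharpness is meant over the problem class, since the instance in Theorem 3 depends on $\rho$ and $T$. We have not determined the optimal dependence on $d$, the sharp order for $d\le3$, or the rate at $c=c_*$.

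## References

Ambrosio, L., Gigli, N., & Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Bruck, R. E. (1975). Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, 18.

Daniilidis, A., David, G., Durand-Cartagena, E., & Lemenant, A. (2015). Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25.

Eckstein, J. & Bertsekas, D. P. (1992). On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55.

França, G., Robinson, D. P., & Vidal, R. (2018). ADMM and accelerated ADMM as continuous dynamical systems. In *ICML*.

França, G., Robinson, D. P., & Vidal, R. (2019). A nonsmooth dynamical systems perspective on accelerated extensions of ADMM. arXiv:1808.04048.

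França, G., Robinson, D. P., & Vidal, R. (2021). Gradient flows and proximal splitting methods: A unified view on accelerated and stochastic optimization. arXiv:1908.00865.

Hansen, E. & Henningsson, E. (2016). A full space-time convergence order analysis of operator splittings for linear dissipative evolution equations. *Commun. Comput. Phys.*, 19.

He, B., Ma, F., & Yuan, X. (2020). Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.*, 75.

Jiang, F., Wu, Z., & Cai, X. (2017). Generalized ADMM with optimal indefinite proximal term for linearly constrained convex optimization. *Optimization Online*.

Kato, T. & Masuda, K. (1978). Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. *J. Math. Soc. Japan*, 30.

Lions, P.-L. & Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16.

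Manselli, P. & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38.

Nochetto, R. H., Savaré, G., & Verdi, C. (2000). A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rulla, J. (1996). Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM J. Numer. Anal.*, 33.

Stefanelli, U. (2009). The discrete Brezis–Ekeland principle. *J. Convex Anal.*, 16.

Su, W., Boyd, S., & Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17.

Yuan, H., Zhou, Y., Li, C. J., & Sun, Q. (2019). A continuous limit theory for nonsmooth ADMM variants. Preprint; short version in *ICML*.

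## A Preliminaries

### A.1 The Scheme and the Differential Inclusion

Put $S=(\tau/\rho)I$ for linearized ADMM and $S=A^\top A\succ0$ for generalized ADMM. Define

$$P=S-A^\top A,\qquad \gamma_0=\frac{2-\alpha}{4},\qquad Q=P+\gamma_0A^\top A,\qquad M=P+\frac1\alpha A^\top A.$$

The condition $\tau/\rho\ge c_*$ means $Q\succeq0$. It implies $M\succ0$, because $1/\alpha>\gamma_0$ and $S\succ0$.

With $v_k=z_k+u_k$ and $r_k=Ax_{k+1}-z_k$, both schemes read

$$P\Delta x_k+A^\top(r_k+u_k)+hp_{k+1}=0,\qquad \Delta v_k=\alpha r_k, \tag{A.1}$$

where $p_k\in\partial f(x_k)$ and $u_k\in h\,\partial g(z_k)$ for $k\ge1$.

The inclusion (1.2) is the gradient flow of $F$ in the metric $M$. It has a unique solution from each point of the closure of $\operatorname{dom}F$, and the flow is nonexpansive in $\|\cdot\|_M$ (Brezis, 1973). If $F$ has a minimizer, $X(t)$ converges to one (Bruck, 1975).

Given $X_0$ and $\Omega_0$ with $-M\Omega_0\in\partial F(X_0)$, the *implicit Euler sequence* with step $\lambda$ is defined by

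$$X_k=X_{k-1}+\lambda\Omega_k,\qquad -M\Omega_k\in\partial F(X_k).$$

Put $\theta_k=\|\Omega_k\|_M$. The subgradient inequalities at $X_k$ and $X_{k-1}$ give

$$\lambda\theta_k^2\le F(X_{k-1})-F(X_k)\le\lambda\theta_{k-1}\theta_k, \tag{A.2}$$

so $\theta_k$ is nonincreasing.

**Fact 1** (Nochetto et al., 2000; Ambrosio et al., 2008, Chapter 4). *The flow $X$ from $X_0$ is $\theta_0$-Lipschitz in $\|\cdot\|_M$, and $\|X_k-X(k\lambda)\|_M\le\lambda\theta_0$ for all $k$.*

**Fact 2** (Daniilidis et al., 2015, Theorem 3.3). *If a sequence in a $d$-dimensional Euclidean space satisfies $\|X_k-X_j\|\le\|X_{k-1}-X_j\|$ for all $1\le k\le j$, then its length is at most $C_d$ times its diameter.*

Whenever $F(x)\le F(X_k)$, we have $\langle X_{k-1}-X_k,x-X_k\rangle_M\le0$, and so $\|X_k-x\|_M\le\|X_{k-1}-x\|_M$. Take for $x$ first a later term of the sequence and then a minimizer $x^*$. Fact 2 gives

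$$\lambda\sum_{k\ge1}\theta_k\le2C_d\|X_0-x^*\|_M. \tag{A.3}$$

Finally, define the sum of two nonnegative Fenchel gaps

$$G(\xi;\pi,\eta)=\big[f(\xi)+f^*(\pi)-\langle\pi,\xi\rangle\big]+\big[g(A\xi)+g^*(\eta)-\langle\eta,A\xi\rangle\big].$$

**Fact 3** (Rockafellar, 1970, §16 and §23). *Let $W\in\partial F(\xi)$ and $\epsilon>0$. There are $\pi,\eta$ with $G(\xi;\pi,\eta)\le\epsilon$ and $\|\pi+A^\top\eta-W\|\le\epsilon$. If $0\in\operatorname{int}(\operatorname{dom}g-A\operatorname{dom}f)$, one may take $\epsilon=0$.*

The first statement holds because $F^*$ is the closure of $W\mapsto\inf\{f^*(\pi)+g^*(\eta):\pi+A^\top\eta=W\}$. The second is the subdifferential sum rule.

### A.2 A Comparison Lemma

A *test path* is a sequence $(\xi_k,\pi_k,\eta_k)_{1\le k\le N}$, extended to $k\le0$ by its value at $k=1$. Put

$$\omega_k=(\xi_k-\xi_{k-1})/h,\qquad W_k=\pi_k+A^\top\eta_k,\qquad G_k=G(\xi_k;\pi_k,\eta_k),$$

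$$\mathcal E=h\sum_{k=1}^NG_k,\qquad \mathcal D=h\sum_{k=2}^N\|M\omega_k+W_k\|,$$

$$e_k=\|x_{k+1}-\xi_k\|+\|z_k-A\xi_k\|+\|u_k\|.$$

Let $B\ge0$ and $n\ge1$ satisfy

$$\|\omega_k\|,\|\pi_k\|,\|\eta_k\|\le B,\qquad \operatorname{Var}(\pi)+\operatorname{Var}(\eta)\le nB,\qquad \operatorname{Var}(\omega)\le\sqrt n\,B. \tag{A.4}$$

**Lemma 1.** *Consider (A.1) with any initialization.*

*(a) If $Q\succeq0$, then*

$$\max_{1\le k<N}e_k^2\le C\big(e_1^2+\mathcal E+\mathcal D^2+n^2h^2B^2\big).$$

*Here $C$ depends only on $\alpha$, $\|A\|$ and upper bounds for $\|S\|$ and $\|S^{-1}\|$.*

*(b) If $Q\succ0$ and $\|u_k\|\le B'(hB+\|\Delta x_k\|+\|r_k\|)$ for all $k\ge1$, then $n^2$ may be replaced by $n$. The constant then depends also on $B'$ and $\|Q^{-1}\|$.*

*Proof.* **(i) Averaging the test path.** Define probability weights $\phi,\psi$ on $\{0,1,2,\dots\}$ as follows.

- If $\alpha\le1$, let $\phi_j=\alpha(1-\alpha)^j$ and $\psi=(1,0,\dots)$.
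- If $\alpha>1$, let $\phi=(1,0,\dots)$ and $\psi=(1/\alpha,1-1/\alpha,0,\dots)$.

In both cases $\psi_j=\frac1\alpha\phi_j+(1-\frac1\alpha)\phi_{j-1}$, with $\phi_{-1}=0$. Writing $*$ for convolution, set

$$\bar x=\psi*\xi,\quad \bar p=\psi*\pi,\quad \bar z=\phi*A\xi,\quad \bar u=h\,\phi*\eta,\quad \bar v=\bar z+\bar u,\quad b_k=\Delta\bar u_k/\alpha.$$

Then $\Delta\bar z_k=\alpha(A\bar x_{k+1}-\bar z_k)$ and $\bar u_k+b_k=h(\psi*\eta)_{k+1}$. Consequently,

$$\begin{aligned}d_k&:=P\Delta\bar x_k+A^\top(\Delta\bar v_k/\alpha+\bar u_k)+h\bar p_{k+1}\\&=h\big(\psi*(M\omega+W)\big)_{k+1}+\frac h\alpha A^\top A\big((\phi-\psi)*\omega\big)_{k+1}.\end{aligned}$$

The weights have finite second moments. Thus (A.4) gives $\|b_k\|\le ChB$ and, summing over $1\le k<N$,

$$\sum\|b_k\|\le CnhB,\qquad \sum\|d_k\|\le\mathcal D+C\sqrt n\,hB,\qquad \operatorname{Var}(\Delta\bar z)\le C\sqrt n\,hB. \tag{A.5}$$

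Let $\varepsilon_k$ be the Fenchel gap of $f$ at $(\bar x_{k+1},\bar p_{k+1})$ plus that of $g$ at $(\bar z_k,\bar u_k/h)$. A Fenchel gap is convex in each argument separately. Hence the gap of $g$ is at most

$$\sum_{i,j}\phi_i\phi_jG(\xi_{k-i};\pi_{k-j},\eta_{k-j})=\frac12\sum_{i,j}\phi_i\phi_j\big(G_{k-i}+G_{k-j}+\langle W_{k-i}-W_{k-j},\xi_{k-i}-\xi_{k-j}\rangle\big).$$

The same holds for $f$, with $\psi$ and $k+1$. We have $h\sum_kG_{k-i}\le(1+i)\mathcal E$, and the inner products sum over $k$ to at most $C|i-j|^2nhB^2$. Therefore

$$h\sum\varepsilon_k\le C(\mathcal E+nh^2B^2). \tag{A.6}$$

**(ii) Energy inequality.** Write $\tilde x=x-\bar x$, and similarly for $p,z,u,v$. Let $s_k=A\tilde x_{k+1}-\tilde z_k$. By (A.1),

$$\Delta\tilde v_k=\alpha(s_k-b_k),\qquad h\tilde p_{k+1}=-d_k-P\Delta\tilde x_k-A^\top(s_k-b_k+\tilde u_k).$$

The subgradient and Fenchel inequalities give

$$\langle\tilde u_k,\tilde z_k\rangle\ge-h\varepsilon_k,\qquad h\langle\tilde p_{k+1},\tilde x_{k+1}\rangle+\langle\tilde u_k,\tilde z_k\rangle\ge-h\varepsilon_k.$$

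Substituting for $\tilde p_{k+1}$ in the second inequality yields

$$\langle d_k+P\Delta\tilde x_k,\tilde x_{k+1}\rangle+\langle s_k-b_k,\tilde v_k+s_k\rangle+\langle\tilde u_k,b_k\rangle\le h\varepsilon_k.$$

With $H_k=\|\tilde x_k\|_P^2+\|\tilde v_k\|^2/\alpha$, it follows that

$$\Delta H_k+\|\Delta\tilde x_k\|_P^2+4\gamma_0\|s_k\|^2\le R_k, \tag{A.7}$$

where

$$R_k=2h\varepsilon_k+2\|d_k\|\|\tilde x_{k+1}\|+2\|b_k\|\big(\|s_k\|+\|b_k\|+\|\tilde u_k\|\big).$$

**(iii) Compensating for an indefinite $P$.** For $k\ge1$ we have $\Delta\tilde z_k+\Delta u_k=\alpha s_k$ and $\langle\Delta z_k,\Delta u_k\rangle\ge0$. Hence

$$\begin{aligned}\|\Delta\tilde z_k-s_k\|^2&=\|s_k\|^2-\Big(\frac2\alpha-1\Big)\|\Delta\tilde z_k\|^2-\frac2\alpha\langle\Delta\tilde z_k,\Delta u_k\rangle\\&\le\|s_k\|^2+\frac2\alpha\langle\Delta\bar z_k,\Delta u_k\rangle.\end{aligned}$$

Since $A\Delta\tilde x_k=s_k+(\Delta\tilde z_{k-1}-s_{k-1})$, for $k\ge2$ we get

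$$\|A\Delta\tilde x_k\|^2\le2\|s_k\|^2+2\|s_{k-1}\|^2+\frac4\alpha\langle\Delta\bar z_{k-1},\Delta u_{k-1}\rangle.$$

Put $V_k=H_k+2\gamma_0\|s_{k-1}\|^2$. For $0\le\gamma\le\gamma_0$ and $2\le k<N$, (A.7) now gives

$$\Delta V_k+\|\Delta\tilde x_k\|^2_{P+\gamma A^\top A}+2(\gamma_0-\gamma)\|s_k\|^2\le R_k+\frac{4\gamma}{\alpha}\langle\Delta\bar z_{k-1},\Delta u_{k-1}\rangle. \tag{A.8}$$

**(iv) Coercivity.** Expanding squares shows that

$$\|A\tilde x_{k+1}\|^2+\|\tilde u_k+s_k\|^2=\|\tilde v_k+s_k\|^2+\|s_k\|^2-2\langle\tilde u_k,\tilde z_k\rangle. \tag{A.9}$$

Let $U_k=\|\tilde v_k+\alpha s_k\|^2/\alpha+\gamma_0\|s_k\|^2$ and $\kappa=\frac34\alpha(2-\alpha)>0$. By Cauchy–Schwarz,

$$\gamma_0\|\tilde v_k+s_k\|^2\le\big(\alpha\gamma_0+(1-\alpha)^2\big)U_k=(1-\kappa)U_k.$$

Using $P=Q-\gamma_0A^\top A$, (A.9), and $\tilde v_{k+1}=\tilde v_k+\alpha s_k-\alpha b_k$, we obtain

$$V_{k+1}\ge\|\tilde x_{k+1}\|_Q^2+\frac\kappa2U_k-C(h\varepsilon_k+\|b_k\|^2).$$

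Now $U_k$ controls $\tilde v_k$ and $s_k$. By (A.9), $U_k+h\varepsilon_k$ then controls $A\tilde x_{k+1}$, $\tilde u_k$ and $\tilde z_k$. Since $S=Q+\frac{2+\alpha}4A^\top A\succ0$, we conclude that

$$C^{-1}e_k^2\le V_{k+1}+C(h\varepsilon_k+h^2B^2). \tag{A.10}$$

**(v) Summation.** Let $e=\max_{1\le k<N}e_k$. Then $V_2\le C(e_1^2+h^2B^2)$ and $\|\tilde x_{k+1}\|+\|s_k\|+\|\tilde u_k\|\le C(e+hB)$. By summation by parts and (A.5), every partial sum of $\langle\Delta\bar z_{k-1},\Delta u_{k-1}\rangle$ is at most $C\sqrt n\,hBe$.

Sum (A.8) with $\gamma=\gamma_0$, and use (A.5), (A.6) and (A.10). This gives

$$e^2\le C\big(e_1^2+\mathcal E+nh^2B^2+(\mathcal D+nhB)(e+hB)\big).$$

Young's inequality proves (a).

For (b), choose $\gamma<\gamma_0$ with $P+\gamma A^\top A\succ0$. The hypothesis bounds the last term of $R_k$ by $C\|b_k\|(hB+\|\Delta\tilde x_k\|+\|s_k\|)$. After absorption into the left side of (A.8), there remains $ChB\|b_k\|$, whose sum is at most $Cnh^2B^2$. The last display therefore holds with $\mathcal D+\sqrt n\,hB$ in place of $\mathcal D+nhB$. This proves (b). □

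We record two estimates for later use. For a KKT point, let

$$e_k^*=\|x_{k+1}-x^*\|+\|z_k-Ax^*\|+\|u_k\|.$$

Lemma 1(a), applied from index $j$ with the constant test path $(x^*,-A^\top y^*,y^*)$, gives

$$e_k^*\le C(e_j^*+h\|y^*\|)\qquad(1\le j\le k). \tag{A.11}$$

Under Assumption 1, $x_1$ is the proximal point of $hf$ at $x_0$ in the metric $S$. Nonexpansiveness of proximal maps gives

$$e_1\le C(\|\xi_1-x_0\|+\iota_h),\qquad \iota_h:=\|x_1-x_0\|+\|\operatorname{prox}_{hg}(Ax_0)-Ax_0\|. \tag{A.12}$$

Here $\iota_h\to0$ as $h\to0$, since $x_0$ and $Ax_0$ lie in the closures of the respective domains. Moreover, $\iota_h\le ChL$ if $\partial f(x_0)$ and $\partial g(Ax_0)$ contain vectors of norm at most $L$.

## B Proofs of the Theorems Related to Linearized ADMM

### B.1 Proof of Theorem 1

*Proof.* **(i)** Fix $T$, numbers $\lambda,\epsilon>0$, and $X_0\in\operatorname{dom}\partial F$. Let $\xi(t)$ be the piecewise linear interpolant of the implicit Euler sequence from $X_0$, with step $\lambda$ and the limiting matrix $M$. By Fact 1 and nonexpansiveness of the flow,

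$$\|\xi(t)-X(t)\|\le C(\|X_0-x_0\|+\lambda\theta_0).$$

Apply Fact 3 to $-M\Omega_j\in\partial F(X_j)$ to obtain $(\pi^j,\eta^j)$. Define a test path of length $N=\lfloor T/h\rfloor+2$ by $\xi_k=\xi(kh)$, with $(\pi_k,\eta_k)=(\pi^j,\eta^j)$ when $(j-1)\lambda<kh\le j\lambda$.

There are finitely many segments, so (A.4) holds with $B,n$ independent of $h$. Except at boundedly many indices, $\omega_k$ equals the corresponding $\Omega_j$. Since $\tau/\rho\to c$, we get $\limsup_{h\to0}\mathcal D\le T\epsilon$.

By (A.2), $G(X_{j-1};\pi^j,\eta^j)\le\lambda\theta_0^2+C(1+\lambda\theta_0)\epsilon$. By convexity, the same bound holds along the whole $j$th segment.

Apply Lemma 1(a) and (A.12), let $h\to0$, and then let $\epsilon\to0$. We obtain

$$\begin{aligned}\limsup_{h\to0}\ \max_{1\le k\le T/h}&\big(\|x_{k+1}-X(kh)\|+\|z_k-AX(kh)\|+\|u_k\|\big)\\&\le C\big(\|X_0-x_0\|+(\lambda+\sqrt{T\lambda})\theta_0\big).\end{aligned} \tag{B.1}$$

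Let $\lambda\to0$ and then $X_0\to x_0$, using the density of $\operatorname{dom}\partial F$ in $\operatorname{dom}F$. The left side is thus zero. Since $X$ is continuous and $x_1\to x_0$, (i) follows.

**(ii)** Let $(x^*,y^*)$ be a KKT point. The limit $X(\infty)$ minimizes $F$, so

$$G(X(\infty);-A^\top y^*,y^*)=G(x^*;-A^\top y^*,y^*)=0.$$

We may therefore take $x^*=X(\infty)$. By (B.1) and (A.11) with $j=\lfloor T/h\rfloor$,

$$\limsup_{h\to0}\ \sup_{k\ge j}e_k^*\le C\|X(T)-X(\infty)\|.$$

Letting $T\to\infty$ shows that the left side of (B.1) vanishes also for $T=\infty$.

**(iii)** Let $a$ be a unit vector with $A^\top Aa=\|A\|^2a$. Take $f(x)=\langle a,x\rangle$, let $g$ be the indicator of $\{0\}$, and let $x_0=0$. Then $F$ is the indicator of $\ker A$, so $X\equiv0$ solves (1.2).

With $\sigma=\rho\|A\|^2/\tau$, the iterates are $x_k=t_ka$, where

$$t_0=0,\qquad t_1=-1/\tau,\qquad t_{k+2}-(2-\sigma-\alpha\sigma)t_{k+1}+(1-\sigma)t_k=0.$$

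The characteristic polynomial equals $\alpha\sigma>0$ at $1$. At $-1$ it equals $4-(2+\alpha)\sigma$, which has a negative limit. Thus its roots $\lambda_1,\lambda_2$ converge to points of $(-\infty,-1)$ and $(-1,1)$, respectively. The formula $t_k=-(\lambda_1^k-\lambda_2^k)/(\tau(\lambda_1-\lambda_2))$ proves the claim. □

### B.2 Proof of Theorem 2

The multipliers of the flow can oscillate rapidly, so we average them over short arcs. The speed may fall by an arbitrarily large factor along one arc. The following weights use the fast part of the arc first, yet have bounded variation.

**Lemma 2.** *Let $a_1\ge\dots\ge a_K>0$ and $\sum_ia_i\le\frac12$. There is a doubly stochastic matrix $(\mu_k(i))_{1\le k,i\le K}$ such that*

$$\sum_{k<K}\|\mu_{k+1}-\mu_k\|_1\le3,$$

*and such that $\lambda_k(i):=\sum_{j>k}\mu_j(i)$ is nondecreasing in $i$ and at most $(1-a_i)^k$.*

*Proof.* For $0\le k\le K$, let $Z_k=\sum_i(1-a_i)^k$. Bernoulli's inequality gives $Z_k\ge K-k/2$. Define

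$$q_k=(K-k)/Z_k\le1,\qquad \lambda_k(i)=q_k(1-a_i)^k,\qquad \mu_k=\lambda_{k-1}-\lambda_k.$$

Then $\lambda_0=1$, $\lambda_K=0$ and $\sum_i\lambda_k(i)=K-k$. So all row and column sums of $\mu$ equal one.

Put $\nu_k(i)=a_i\lambda_{k-1}(i)$ and $\kappa_k(i)=(1-a_i)^k/Z_k$. Then

$$\mu_k=\nu_k+(q_{k-1}-q_k)Z_k\kappa_k=\nu_k+(1-\|\nu_k\|_1)\kappa_k,$$

where the second equality follows by summing over $i$. As $\|\nu_k\|_1\le\frac12$, we have $\mu_k\ge0$. Hence $\nu_k$ decreases with $k$, and both $\nu_k$ and $\|\nu_k\|_1$ have total $\ell_1$ variation at most $\frac12$. Finally,

$$\|\kappa_{k+1}-\kappa_k\|_1\le2(Z_k-Z_{k+1})/Z_k\le2/K.$$

The three contributions sum to at most $3$. □

*Proof of Theorem 2.* Replacing $f,g$ by $f(R\,\cdot)/(LR)$ and $g(R\,\cdot)/(LR)$, we may assume $L=R=1$, so that $h\le1\le T$. It suffices to treat finite $T$. Put $J=1+\log T$.

Let $X_k$ be the implicit Euler sequence from $x_0$ with step $h$. We can choose $\Omega_0$ with $\theta_0\le C$, and (A.3) gives $h\sum_k\theta_k\le C$. By Fact 3,

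$$-M\Omega_k=\Pi_k+A^\top Y_k,\qquad G(X_k;\Pi_k,Y_k)=0.$$

Since $g$ is $1$-Lipschitz, $\|Y_k\|\le1$, $\|\Pi_k\|\le C$ and $\|u_k\|\le h$.

**(i) Blocks.** The numbers $\vartheta_k=\theta_{k-1}+1/T$ are nonincreasing and bounded by a constant $C_0\ge1$. Fix $\ell\in[2C_0h,2C_0]$.

Partition the positive integers into successive maximal blocks $I$ with $h\sum_{k\in I}\vartheta_k\le\ell$. Each block is finite and has mass at least $\ell/2$. Block cardinalities are nondecreasing, because $\vartheta_k$ is nonincreasing. The number $n$ of blocks needed to cover $1,\dots,\lfloor T/h\rfloor+2$ is at most $C/\ell$. Let $N$ be the last index of the $n$th block.

**(ii) The test path.** Fix a block and shift indices so that it is $\{1,\dots,K\}$. Apply Lemma 2 with $a_i=h\vartheta_i/(2\ell)$, and define

$$(\omega_k,\pi_k,\eta_k)=\sum_i\mu_k(i)(\Omega_i,\Pi_i,Y_i),\qquad \xi_k=X_K-h\sum_i\lambda_k(i)\Omega_i.$$

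Then $\xi_0=X_0$, $\xi_K=X_K$ and $\xi_k-\xi_{k-1}=h\omega_k$. The blocks therefore join into a test path with $\mathcal D=0$. The convention of §A.2 resets the very first velocity to zero, which changes $\operatorname{Var}(\omega)$ by at most $C$.

Set $\lambda_k(0)=0$ and $\lambda_k(K+1)=1$. Then

$$\xi_k=\sum_{i=0}^K\big(\lambda_k(i+1)-\lambda_k(i)\big)X_i$$

is a convex combination. With $D_i=F(X_{i-1})-F(X_i)$, it follows that

$$\|\xi_k-X_k\|_M\le\ell,\qquad F(\xi_k)-F(X_k)\le\sum_{i=1}^K\big(\lambda_k(i)-\mathbf 1_{i>k}\big)D_i. \tag{B.2}$$

**(iii) The defect.** We have $f^*(\Pi_i)+g^*(Y_i)=-\langle\Omega_i,X_i\rangle_M-F(X_i)$. Convexity and double stochasticity give

$$\sum_{k=1}^KG_k\le\sum_{k=1}^K\big(F(\xi_k)-F(X_k)\big)+\sum_{k=1}^K\big(\langle\omega_k,\xi_k\rangle_M-\langle\Omega_k,X_k\rangle_M\big).$$

The two paths have the same endpoints, so the last sum equals $\frac h2\sum_k(\|\omega_k\|_M^2-\|\Omega_k\|_M^2)$. This is nonpositive by Jensen's inequality.

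We now bound the block's contribution $\mathcal E_I=h\sum_{k=1}^KG_k$ in two ways. First, $\sum_{k=1}^K\lambda_k(i)\le1/a_i$, and $D_i\le h\vartheta_i^2$ by (A.2). Thus (B.2) gives

$$\mathcal E_I\le h\sum_iD_i/a_i\le2\ell^2.$$

Second, the coefficients of $D_i$ in (B.2) sum to zero, and $h\theta_K^2\le D_i\le h\theta_0^2$. Since $hK\vartheta_{K+1}\le\ell$,

$$\mathcal E_I\le h^2K^2(\theta_0^2-\theta_K^2)\le\ell^2\big((\vartheta_1/\vartheta_{K+1})^2-1\big).$$

Together these give $\mathcal E_I\le C\ell^2\min\{1,\log(\vartheta_1/\vartheta_{K+1})\}$. Over all blocks, the logarithms telescope to at most $\log(C_0T)$. Hence

$$\mathcal E\le C\ell^2\min\{1/\ell,J\}. \tag{B.3}$$

**(iv) The variations.** Lemma 2 gives $\operatorname{Var}(\pi)+\operatorname{Var}(\eta)\le Cn$, including the jumps between blocks.

To treat $\omega$, let $i<j$. By (A.2) and the subgradient inequality at $X_i$,

$$h\sum_{i<l\le j}\theta_l^2\le F(X_i)-F(X_j)\le h\sum_{i<l\le j}\langle\Omega_i,\Omega_l\rangle_M.$$

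Therefore

$$\sum_{i<l\le j}\|\Omega_l-\Omega_i\|_M^2\le(j-i)(\theta_i^2-\theta_j^2).$$

In the shifted indices of a block, take $j=2K$. All of $\Omega_0,\dots,\Omega_K$ then lie within $M$-distance

$$\sigma_I=\sqrt{2(\theta_0^2-\theta_{2K}^2)}$$

of the mean of $\Omega_{K+1},\dots,\Omega_{2K}$. By Lemma 2, the sequence $\Omega_0,\omega_1,\dots,\omega_K,\Omega_K$ has variation at most $7\sigma_I$ in $\|\cdot\|_M$.

The index $2K$ lies in the next block, so $\sum_I\sigma_I^2\le C$ by telescoping. Cauchy–Schwarz gives $\operatorname{Var}(\omega)\le C\sqrt n$. Thus (A.4) holds with $B=C$.

**(v) Conclusion.** By (A.12), $e_1\le Ch$. Lemma 1(b), Fact 1, (B.2) and (B.3) yield

$$\operatorname{err}_\rho(T)^2\le C\big(\ell^2\min\{1/\ell,J\}+h^2/\ell\big).$$

Let $J_*=\min\{J,1/h\}$, and choose $\ell=2C_0(h^2/J_*)^{1/3}$, which lies in $[2C_0h,2C_0]$. Both terms are then at most $Ch^{4/3}J_*^{1/3}=C\Phi(\rho,T)^2$. □

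### B.3 Proof of Theorem 3

In the construction below, the multiplier of the flow rotates and the multiplier of ADMM lags behind it. The lag pushes ADMM along a coordinate in which the flow does not move.

*Proof.* It suffices to take $d=4$, since idle coordinates can be added. We first work with $\rho=1$ and rescale at the end.

Let $J\ge1$ and $\ell\ge\ell_0$, where $\ell_0$ is sufficiently large. Both $\ell_0$ and all implied constants depend only on $\alpha,c$. Regard $M=c+(1-\alpha)/\alpha>0$ as a scalar, and put

$$E=\ell\sqrt J,\qquad \nu=\frac{\alpha M}{8},\qquad \beta=\frac{\nu}{8(1+\nu^2)}.$$

**(i) The functions.** Write $x=(w,b)\in\mathbb R^2\times\mathbb C$, with $w=(s,q)$. Define

$$\theta(s)=e^{-s/\ell^3},\qquad \varphi(w)=s/\ell+q/E,\qquad D=[-\ell^3,4J\ell^3]\times[-E,E].$$

For $w\in D$ and $y\in\mathbb C$ with $|y|\le2$, let

$$\mathcal K(w,y)=\frac{\theta(s)}{\ell}\Big(\ell^4+\frac{q^2}{2E^2}-\frac1{16}\big|y-e^{i\varphi(w)}\big|^2\Big).$$

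In the variables $(s/\ell,q/E)$, its Hessian is

$$\frac{\theta(s)}\ell\left(I-\frac18\langle y,e^{i\varphi}\rangle\begin{pmatrix}1&1\\1&1\end{pmatrix}+O(\ell^{-2})\right).$$

The middle term has norm at most $\frac12$, so $\mathcal K$ is convex in $w$. Also,

$$\partial_s\mathcal K=-\theta(s)\big(1+O(\ell^{-2})\big),\qquad \partial_q\mathcal K=\frac{\theta(s)}{\ell E}\Big(\frac qE+\frac18\operatorname{Im}(ye^{-i\varphi})\Big). \tag{B.4}$$

Set

$$f_0(w,b)=\max_{|y|\le2}\{\mathcal K(w,y)-\langle y,b\rangle\},\qquad g(w,b)=2|b|.$$

The function $f_0$ is convex and $4$-Lipschitz on $D\times\mathbb C$. Extend it to $\mathbb R^4$ by infimal convolution with $4\|\cdot\|$. The maximizer $y$ is unique, so $\nabla f_0=(\nabla_w\mathcal K(w,y),-y)$ for $w\in\operatorname{int}D$. We run (2.1) on $f_0,g$ from zero.

**(ii) The coordinates $w$.** Let $\Gamma_k$ be the $w$-part of $p_k$, so that $\|\Gamma_k\|\le4$. The $w$-part of $u_k$ vanishes. The $w$-part $n_k$ of $x_k-z_k$ satisfies $n_0=0$ and

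$$c\Delta w_k=-n_k-\Gamma_{k+1},\qquad n_{k+1}=\chi n_k-\frac{1-\alpha}{c}\Gamma_{k+1},$$

where $\chi=(1-\alpha)(1-1/c)$. Since $c>\frac12$, we have $|\chi|<1$. Thus

$$\Delta w_k=-\sum_{j=0}^ka_j\Gamma_{k+1-j},\qquad a_0=\frac1c,\qquad a_j=-\frac{1-\alpha}{c^2}\chi^{j-1}\quad(j\ge1), \tag{B.5}$$

and $\sum_{j\ge0}a_j=1/M$. In particular, $n_k$ and $\Delta w_k$ are $O(1)$. In each coordinate separately,

$$w_k=-\frac1M\sum_{j=1}^k\Gamma_j+O\Big(\max_{j\le k}|\Gamma_j|\Big). \tag{B.6}$$

Let $k_*$ be the first index at which $w_k$ leaves

$$[-\ell^3/2,\,3J\ell^3]\times[-\beta E/2,\,\beta E/2].$$

For $k\le k_*$ we have $w_k\in\operatorname{int}D$, so (B.4) applies. In the rest of (ii) and in (iii), all indices are at most $k_*$. Write $\theta_k=\theta(s_k)$ and $\varphi_k=\varphi(w_k)$. By (B.4) and (B.6),

$$s_k=\frac{1+O(\ell^{-2})}{M}\sum_{j=1}^k\theta_j+O(1),\qquad s_j\le s_k+O(1)\quad(j\le k). \tag{B.7}$$

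The exit therefore cannot occur through $s=-\ell^3/2$. Before the exit $\theta_k\ge e^{-3J}$, so

$$k_*\le C_1J\ell^3e^{3J} \tag{B.8}$$

for some $C_1\ge1$.

In (B.5), the coefficients decay geometrically and $\theta_{k+1-j}=\theta_{k+1}e^{O(j/\ell^3)}$. Hence, for $k\ge\ell$,

$$\Delta s_k=\frac{\theta_{k+1}}{M}\big(1+O(1/\ell)\big),\qquad \Delta q_k=O\Big(\frac{\theta_{k+1}}{\ell E}\Big).$$

With $\epsilon_k=\theta_{k+1}/(M\ell)$, this gives

$$\Delta\varphi_k=\epsilon_k\big(1+O(1/\ell)\big)\qquad(k\ge\ell). \tag{B.9}$$

**(iii) The multiplier.** Identify $u_k$ with its $b$-part. Let $y_k$ be the maximizer defining $f_0(x_k)$, and let $\delta_k=\theta_k/(8\ell)=O(1/\ell)$. We claim that the $b$-part of $z_k$ vanishes, that $|u_k|\le\frac32$, and that $|b_k|\le3\delta_k$.

The claim holds at $k=0$. If it holds at $k$, then (2.1a) gives

$$y_{k+1}=cb_{k+1}+(1-c)b_k+u_k.$$

Together with the optimality condition for $y_{k+1}$, this shows that $y_{k+1}$ is the projection onto $\{|y|\le2\}$ of

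$$\frac{u_k+(1-c)b_k+c\delta_{k+1}e^{i\varphi_{k+1}}}{1+c\delta_{k+1}}=u_k+O(1/\ell).$$

This point is interior. Thus $y_{k+1}=u_k+O(1/\ell)$ and $b_{k+1}=\delta_{k+1}(e^{i\varphi_{k+1}}-y_{k+1})$. Consequently,

$$u_k+\alpha b_{k+1}=(1-\nu\epsilon_k)u_k+\nu\epsilon_k\big(e^{i\varphi_{k+1}}+O(1/\ell)\big). \tag{B.10}$$

The right side has modulus at most $\frac32$. The proximal map of $2|\cdot|$ sends it to zero, so it equals $u_{k+1}$. This proves the claim.

Set $\zeta_k=u_ke^{-i\varphi_k}$ and $\zeta_*=\nu/(\nu+i)$. For $k\ge\ell$, (B.9) and (B.10) give

$$\zeta_{k+1}-\zeta_*=\big(1-(\nu+i)\epsilon_k\big)(\zeta_k-\zeta_*)+O(\epsilon_k/\ell).$$

Since $\epsilon_k=O(1/\ell)$ and $\zeta_k$ is bounded,

$$|\zeta_{k+1}-\zeta_*|\le(1-\nu\epsilon_k)|\zeta_k-\zeta_*|+O(\epsilon_k/\ell).$$

For $k\le\ell^2$ we have $s_{k+1}=O(\ell^2)$, and so $\epsilon_k\ge1/(2M\ell)$. Iterating the last inequality shows that $\zeta_k=\zeta_*+O(1/\ell)$ for $\ell^2\le k\le k_*$.

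**(iv) The drift.** We have $\operatorname{Im}\zeta_*=-8\beta$ and $y_k=u_k+O(1/\ell)$. Also $q_k/E\le\beta/2+O(1/\ell)$ for $k\le k_*$. By (B.4), the $q$-component of $\Gamma_k$ is therefore at most $-\beta\theta_k/(3\ell E)$ for $\ell^2\le k\le k_*$. At earlier indices it is $O(1/(\ell E))$. So (B.6) gives

$$q_{k_*}\ge\frac1{\ell E}\Big(\frac{\beta}{3M}\sum_{j=1}^{k_*}\theta_j-O(\ell^2)\Big).$$

If $s_{k_*}>3J\ell^3$, then (B.7) makes the right side at least $\beta E(1-O(1/\ell))$. Hence, whichever way the exit occurs,

$$|q_{k_*}|>\beta E/2. \tag{B.11}$$

**(v) Making the error permanent.** Let

$$\mu=\min_{0\le j\le k_*}f_0(x_j),\qquad f=\max\{f_0,\mu\}.$$

Since $f\ge f_0$, with equality at $x_0,\dots,x_{k_*}$, the iterates for $f,g$ are unchanged up to $k_*$.

We have $f_0(x_j)=\ell^3\theta_j(1+O(\ell^{-4}))$ for $j\le k_*$, and $f_0(w,0)=\ell^3\theta(s)(1+O(\ell^{-4}))$ on $D$. By (B.7), for a sufficiently large constant $C_2$, the point

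$$x^*=(s_{k_*}+C_2,\ q_{k_*},\ 0)$$

satisfies $f_0(x^*)\le\mu$. It minimizes both $f$ and $g$, so $(x^*,0)$ is a KKT point. Moreover, $\|x^*\|<4J\ell^3$ and $e^*_{k_*-1}=O(1)$. By (A.11), $\|x_k-x^*\|=O(1)$ for all $k\ge k_*$. With (B.11), this gives

$$|q_k|\ge\beta E/3\qquad(k\ge k_*). \tag{B.12}$$

Now consider the flow. At $(s,0,0)$ we have $f_0=\ell^3\theta(s)$ and $\nabla f_0=(-\theta(s),0,-e^{is/\ell})$, while $(0,0,e^{is/\ell})\in\partial g$. The flow for $f+g$ is therefore $(s(t),0,0)$, with $M\dot s=\theta(s)$, until $\ell^3\theta(s)=\mu$. It is constant afterwards. It stops inside $D$, because $\ell^3\theta(s_{k_*}+C_2)\le f_0(x^*)\le\mu\le\ell^3$. Its $q$-coordinate is thus always zero.

**(vi) Rescaling.** Replace $f,g$ by $\frac h{16}f(4\,\cdot/h)$ and $\frac h{16}g(4\,\cdot/h)$, which are $1$-Lipschitz. At penalty $\rho=1/h$, the iterates become $\frac h4x_k$ and the flow becomes $\frac h4X(t/h)$. Choose

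$$\varepsilon=\frac1{C_1e^3},\qquad J=\min\Big\{1+\frac13\log T,\ \frac{\varepsilon\rho}{\ell_0^3}\Big\},\qquad \ell=\Big(\frac{\varepsilon\rho}{J}\Big)^{1/3}.$$

For $\rho\ge\ell_0^3/\varepsilon$ we have $J\ge1$ and $\ell\ge\ell_0$. The rescaled minimizer has norm at most $hJ\ell^3=\varepsilon\le1$, and (B.8) gives $hk_*\le e^{3(J-1)}\le T$. By (B.12), the distance from every iterate with $k\ge k_*$ to every point of the trajectory is at least

$$\frac{\beta hE}{12}=\frac{\beta\varepsilon^{1/3}}{12}\,\rho^{-2/3}J^{1/6}\ge\Phi(\rho,T)/C.$$

□

### B.4 Proof of Theorem 4

*Proof.* The set $\operatorname{dom}g-A\operatorname{dom}f$ contains a simplex with $0$ in its interior. Taking convex combinations of representations of its vertices, we find $\delta>0$ such that every $b$ with $\|b\|\le\delta$ can be written as $b=z_b-Ax_b$, with $\|x_b\|\le C$ and $f(x_b)+g(z_b)\le C$.

Let $(x,z)$ range over a bounded set, with $\|Ax-z\|\le\delta/2$. The functions $f,g$ are bounded below on bounded sets. For $p\in\partial f(x)$ and $y\in\partial g(z)$, it follows that

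$$C\ge f(x_b)+g(z_b)-f(x)-g(z)\ge\langle p+A^\top y,x_b-x\rangle+\langle y,b+Ax-z\rangle.$$

Choosing $b$ of length $\delta$ in the direction of $y$ gives

$$\|y\|\le C(1+\|p+A^\top y\|). \tag{B.13}$$

By Fact 3, a KKT point exists, $\partial f(x_0)$ and $\partial g(Ax_0)$ are nonempty, and the vectors $\Pi_k,Y_k$ of §B.2 exist. Applying (B.13) at $(X_k,AX_k)$ bounds these vectors uniformly in $k$ and $h$.

By the proof of Theorem 1(ii), for large $\rho$ the ADMM iterates are uniformly bounded and $\sup_{k\ge1}\|r_k\|\le\delta/2$. Applying (B.13) at $(x_{k+1},z_k)$ and using (A.1), we get

$$\|u_k\|\le C(h+\|\Delta x_k\|+\|r_k\|).$$

This is the hypothesis of Lemma 1(b). Steps (i)–(v) of §B.2 now apply unchanged. □

## C Proof of the Theorem Related to Generalized and Gradient-Based ADMM

*Proof of Theorem 5.* **(i)** Here $S=A^\top A$, $P=0$ and $Q=\gamma_0A^\top A\succ0$. The proofs of Theorems 1(i)–(ii), 2 and 4 use the scheme only through Appendix A, which covers this case. When $A=I$, the update (3.1) is (2.1a) with $c=1>c_*$, so Theorem 3 applies as well.

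**(ii)** Let $\nabla f$ be $L_f$-Lipschitz. Equation (A.1) holds with $p_{k+1}=\nabla f(x_k)$. Convexity and the descent lemma give, for all $x$,

$$f(x)\ge f(x_{k+1})+\langle p_{k+1},x-x_{k+1}\rangle-\frac{L_f}{2}\|\Delta x_k\|^2. \tag{C.1}$$

In Lemma 1, this adds to $R_k$ the term

$$hL_f\|\Delta x_k\|^2\le2hL_f\|\Delta\tilde x_k\|^2+2hL_f\|\Delta\bar x_k\|^2.$$

Since $Q\succ0$, the first part is absorbed in (A.8) for small $h$. The second adds $ChL_f\sum_k\|\Delta\xi_k\|^2$ to the conclusion of the lemma.

This extra term vanishes for a constant test path, and it is $O(h^2)$ in §B.1. It is also $O(h^2)$ in §B.2, uniformly in $T$, because $\sum_k\|\Delta\xi_k\|_M^2\le h^2\sum_k\theta_k^2\le Ch$ there.

The explicit update gives $x_1-x_0=O(h)$, and it gives (A.12) with an additional term $O(h)$. Finally, the error in (C.1) is bounded along bounded iterates, so it changes only the constant in (B.13). The proofs of Theorems 1(i)–(ii) and 4 therefore carry over. □
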